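# The influence of a forced observation in normal Bayesian two-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two normal sources with known variances and independent normal priors are sampled $n$ times by the undiscounted Bayes strategy. We ask how much the expected number of observations on a source increases when the first observation is forced on that source instead of the other. The increase equals the slope of the source-differential function, which Fahrenholtz (1982) bounded by $2^{n-1}$. We prove that its supremum over all such problems is $(0.9034\ldots+o(1))\sqrt n$, and that it is $O(\log n)$ for fixed prior and sampling variances. Overruling the Bayes strategy at most $j$ times, at adaptively chosen trials, changes the expected allocation by at most a constant times $\sqrt{jn}$. This order is attained.

## 1. INTRODUCTION AND LITERATURE REVIEW

Suppose that a gambler must divide $n$ plays between two slot machines, X and Y, and that the owner of X may dictate the first play. Afterwards the gambler follows the Bayes strategy. The owner gains the dictated play, and gains many more if its outcome keeps the gambler at X. This paper determines how large the expected gain can be. The same question arises when a protocol fixes the treatment of the first patient in an adaptive trial.

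We use the model of Chapter 2 of Fahrenholtz (1982):

i) given $(\theta_1,\theta_2)$, observations are independent, $N(\theta_1,1/J_1)$ on X and $N(\theta_2,1/J_2)$ on Y;

ii) the $\theta_i$ have independent $N(\mu_i,1/I_i)$ priors;

iii) $I_1,I_2,J_1,J_2$ are known, positive and finite;

iv) the expected sum of $n$ observations is to be minimized.

Let $N$ be the number of observations on X. Write $N_x$ or $N_y$ for this number when the first observation is forced on X or on Y, and the Bayes strategy is used thereafter. We call $EN_x-EN_y$ the *influence* of the first observation. All expectations include the prior.

Fahrenholtz, following Feldman (1962) and Berry (1972), studies the difference $\Delta^n$ between the Bayes risks of starting with Y and with X. He shows that it increases in $\delta=\mu_2-\mu_1$, and his Theorem 2.6.2 gives it the Lipschitz constant $2^{n-1}$. We shall see that the influence is exactly the derivative of $\Delta^n$ in $\delta$. Thus its supremum $L_n$ over all models i)–iv) is the best Lipschitz constant.

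The interpretation as an influence gives $L_n\le n$ at once. This bound also follows from the convexity of the value in the prior mean, for which see Yu (2011). We know of no earlier bound of smaller order. Normal observations alone do not give one, since a two-point prior can have influence arbitrarily near $n$ (section 3.3).

Other work on this model concerns which source to sample. Yao (2006) and Yu (2011) prove monotonicity properties, and Lattimore (2016) compares the Bayes strategy with index rules. Chen and Lu (2026) study the standard deviation of $N$ for general algorithms at fixed true means, rather than the response of $EN$ to an intervention.

When one source is known, the bandit is a stopping problem (Bradt, Johnson and Karlin, 1956). Miroshnichenko (1975) solves the Wiener stopping problem that we need, and its boundary involves the root $\alpha=0.6388\ldots$ of

$$\alpha^3\Phi(\alpha)=(1-\alpha^2)\phi(\alpha). \tag{1.1}$$

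The connection between discrete stopping boundaries and ladder heights is due to Chernoff (1965), Chernoff and Petkau (1976) and Hogan (1986). Section 2.5 uses their idea of an auxiliary problem at the boundary. Our method of proving quadratic growth at the boundary and then passing to a local limit is borrowed from the theory of obstacle problems (Caffarelli, 1998).

Chapter 2 proves that

$$L_n=(\sqrt2\,\alpha+o(1))\sqrt n,\qquad \sqrt2\,\alpha=0.9034\ldots. \tag{1.2}$$

It also gives a bound at every horizon, which is $O(\log n)$ when the $I_i$ and $J_i$ are fixed. The main difficulty is the upper bound when both sources are unknown, since the Bayes strategy is then neither a stopping rule nor an index rule. Chapter 3 shows that the largest effect of $j$ interventions has exact order $\sqrt{jn}$. Correlated priors, including Fahrenholtz's singular prior, are not treated.

## 2. ONE FORCED OBSERVATION

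### 2.1. Background

Section 2.2 identifies the influence with a slope. Section 2.3 bounds the curvature of the value function, and section 2.4 uses that bound to prove $L_n\le C\sqrt n$. Section 2.5 finds the constant when one source is known. Section 2.6 shows that two unknown sources cannot give a larger constant.

Throughout, $C$ denotes a positive absolute constant that may change from line to line. We write $f^\pm=\max(\pm f,0)$, $Z$ for a standard normal variable, and

$$G_tf(x)=Ef(x+\sqrt t\,Z),\qquad G=G_1,\qquad \psi(z)=E(Z-z)^+ .$$

We use repeatedly that $\psi(z)\le e^{-z^2/2}$ for $z\ge0$, that $G_{t^2}x^+=x^++t\psi(|x|/t)$, and that $|(G_tf)'|\le t^{-1/2}\sup|f|$. Derivatives of convex functions are taken from the left, and their second derivatives are measures.

### 2.2. Risk Equations and the Slope of $\Delta^n$

After $k$ observations on X and $l$ on Y, we say that the process is at *site* $(k,l)$. The difference of the posterior means is then $\delta+S_k+T_l$. Here $S$ and $T$ are independent walks whose increments are independent centered normal variables with variances

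$$a_k^2=\frac1{I_1+kJ_1}-\frac1{I_1+(k+1)J_1},\qquad b_l^2=\frac1{I_2+lJ_2}-\frac1{I_2+(l+1)J_2}.$$

Put $\kappa=I_1/J_1$ and

$$s=\max(a_0,b_0),\quad \omega_1^2=\sum_{k<n}a_k^2,\quad \omega_2^2=\sum_{l<n}b_l^2,\quad \omega^2=\omega_1^2+\omega_2^2,\quad \Lambda=\log\frac{6ns^2}{\omega^2}.$$

Direct calculation gives

$$1\le a_k/a_{k+1}\le1+1/\kappa,\qquad \omega_1^2\le a_0^2\min(n,\kappa+1), \tag{2.2.1}$$

and likewise for Y. In particular, $s^2\le\omega^2\le2ns^2$ and $\Lambda>1$.

Let $\delta_t$ be the difference of posterior means after $t$ trials. It is a martingale under every strategy. Minimizing the expected sum is the same as maximizing the *gain*

$$E\sum_{t<n}\delta_t\,1(\text{trial }t+1\text{ is on X}).$$

Let $U_{k,l}(x)$ be the largest remaining gain at site $(k,l)$ when the current difference is $x$. Write $P_k=G_{a_k^2}$ and $Q_l=G_{b_l^2}$. Then $U_{k,l}=0$ for $k+l=n$, and otherwise

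$$U_{k,l}=\max\{x+P_kU_{k+1,l},\ Q_lU_{k,l+1}\},\qquad \Delta_{k,l}:=x+P_kU_{k+1,l}-Q_lU_{k,l+1}. \tag{2.2.2}$$

Consequently

$$\Delta_{k,l}^+=U_{k,l}-Q_lU_{k,l+1},\qquad \Delta_{k,l}^-=U_{k,l}-x-P_kU_{k+1,l}. \tag{2.2.3}$$

Since $P_k$ and $Q_l$ commute, we recover Fahrenholtz's Theorem 2.4.1:

$$\Delta_{k,l}=P_k\Delta^+_{k+1,l}-Q_l\Delta^-_{k,l+1}\quad(k+l<n-1), \tag{2.2.4}$$

with $\Delta_{k,l}(x)=x$ for $k+l=n-1$. By induction, $\Delta_{k,l}$ is smooth and strictly increasing, with a unique root $r_{k,l}$. The *Bayes strategy* samples X exactly when $x>r_{k,l}$.

We omit the subscripts at $(0,0)$, so that $\Delta=\Delta^n$. Each site starts a problem of the same kind, with values of $n,s,\omega_1,\omega_2$ that are no larger. Exchanging the sources replaces $\Delta(x)$ by $-\Delta(-x)$ and $U(x)$ by $U(-x)+nx$. Changing the unit of measurement does not affect the influence.

Fahrenholtz reduces to $J_1=J_2=1$. We keep all four parameters, because $\Delta^2(0)=(a_0-b_0)/\sqrt{2\pi}$ is not a function of the ratios $I_i/J_i$ alone.

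**Lemma 2.2.1:** The expected number of remaining X observations under the Bayes strategy is $U'_{k,l}(x)$, and

$$\Delta'(\delta)=EN_x-EN_y .$$

When both forced strategies are run on the same walks, $N_x\ge N_y$.

**Proof:** The derivative $U'_{k,l}$ equals $1+P_kU'_{k+1,l}$ for $x>r_{k,l}$, and $Q_lU'_{k,l+1}$ otherwise. This is also the recursion for the expected number. Differentiating the definition of $\Delta$ gives the formula.

The two forced strategies trace lattice paths. If the paths meet, they have the same posterior and coincide thereafter. Hence they cannot cross. Q.E.D.

For $n=2$, the influence is $\Phi(\delta/a_0)+\Phi(-\delta/b_0)$. Thus $L_2=3/2$, and this value is approached only as the ratio of the two steps tends to zero or infinity. This suggests looking for extreme influence where one source is nearly known.

Recursion 2.2.2 makes sense for arbitrary nonnegative steps $a_k,b_l$, and part ii) below is meant in that generality. The convexity and monotonicity statements are standard; compare Yu (2011).

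**Lemma 2.2.2:** Let $m=n-k-l$.

i) $U_{k,l}$ is convex, $0\le U'_{k,l}\le m$, and $mx^+\le U_{k,l}\le mG_{\omega^2}x^+$. Also $P_0U_{1,0}\le nG_{\omega^2}x^+$.

ii) $U$ is nondecreasing in the horizon and in each step. Multiplying $x$ and all steps by $\lambda>0$ multiplies $U$ by $\lambda$. In particular, $U_{k+1,l}\le U_{k,l}\le U$ in our model.

iii) $U_{k,l}(x)-xU'_{k,l}(x)\le\omega\{nU'_{k,l}(x)\}^{1/2}$.

iv) $\Delta^\pm_{k,l}(x)\le x^\pm+\omega$.

**Proof:** Convexity and the slope bounds follow by induction. The lower bound in i) is obtained by using one source throughout. The upper bounds hold because $E\delta_t^+\le G_{\omega^2}x^+$ under every strategy, by Jensen's inequality applied to the unused increments.

Monotonicity in the steps follows inductively from Jensen's inequality, and homogeneity is clear from 2.2.2. Appending a trial on Y proves monotonicity in the horizon.

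The left side of iii) is the expected sum of $\delta_t-x$ over the trials on X. Apply the Cauchy–Schwarz inequality and $E(\delta_t-x)^2\le\omega^2$.

Finally, iterate the inequality $\Delta^+_{k,l}\le P_k\Delta^+_{k+1,l}$, and its counterpart for $\Delta^-$, to obtain iv). Q.E.D.

### 2.3. Properties of the Bayes Gain

We first show that $\Delta^\pm$ cannot be far below $x^\pm$.

**Lemma 2.3.1:** If $d=x^--\Delta^-(x)>0$ and $0<h\le d$, then

$$dh^2\le a_0^2\,P_0U_{1,0}(x+2h).$$

**Proof:** For $x\le y\le x+h$, Equation 2.2.3 and monotonicity give

$$P_0U_{1,0}(y)-U_{1,0}(y)\ge-y-\Delta^-(y)\ge d-(y-x).$$

Integrate over this interval. The right side gives at least $dh/2$. By the heat equation, the left side gives at most

$$\frac12\int_0^{a_0^2}(G_tU_{1,0})'(x+h)\,dt\le\frac{a_0^2}{2h}P_0U_{1,0}(x+2h).$$

The last inequality holds because $G_tU_{1,0}$ is convex, nonnegative and at most $P_0U_{1,0}$. Q.E.D.

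Taking $h=d/4$ and using $d\le|x|$, we obtain

$$d^3\le16a_0^2\,n\omega\,\psi(|x|/2\omega). \tag{2.3.1}$$

**Corollary 2.3.2:** At every site, $|\Delta^\pm_{k,l}(x)-x^\pm|\le4\omega\sqrt\Lambda\le6s\sqrt n$.

**Proof:** If $d\ge4\omega$, then 2.3.1 and $|x|\ge d$ give $d^2\le8\omega^2\Lambda$. Together with Lemma 2.2.2 iv) and symmetry, this proves the first bound at $(0,0)$. The remaining assertions follow because $t\log(6ns^2/t)$ increases on $(0,2ns^2]$. Q.E.D.

Next we bound the effect of moving to the next site while holding $x$ fixed.

**Lemma 2.3.3:** Let $w=U-U_{1,0}\ge0$, $\lambda=1+1/\kappa$ and $\tilde x=x/\lambda$. Then

$$w(x)\le x^++\{a_0^2U'(x)+\omega_2^2\}^{1/2}+\frac\omega\kappa\{nU'_{1,0}(\tilde x)\}^{1/2}. \tag{2.3.2}$$

If $\kappa\ge1$, then also

$$w(x)\le x^++(\omega+2n\omega/\kappa)\,\psi(|x|/4\omega). \tag{2.3.3}$$

**Proof:** Let $\tilde U$ be the value with the original steps and horizon $n-1$. Omitting the last trial of the Bayes strategy shows that $U-\tilde U\le E\delta_{n-1}^+$.

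By 2.2.1 and Lemma 2.2.2 ii), $\tilde U(x)\le\lambda U_{1,0}(\tilde x)$. By convexity,

$$U_{1,0}(x)\ge U_{1,0}(\tilde x)+(\lambda-1)\tilde xU'_{1,0}(\tilde x).$$

Therefore

$$w(x)\le E\delta_{n-1}^++\kappa^{-1}\{U_{1,0}(\tilde x)-\tilde xU'_{1,0}(\tilde x)\}.$$

Now $E(\delta_{n-1}-x)^2\le a_0^2U'(x)+\omega_2^2$. With Lemma 2.2.2 iii), this proves 2.3.2.

For 2.3.3, use $E\delta_{n-1}^+\le G_{\omega^2}x^+$. By convexity and Lemma 2.2.2 i), the expression in braces is at most

$$2U_{1,0}(\tilde x/2)-U_{1,0}(\tilde x)\le2n\omega\,\psi(|\tilde x|/2\omega).$$

Finally, $\lambda\le2$. Q.E.D.

**Lemma 2.3.4:** For $V=U$ and for $V=U_{1,0}$,

$$V''([y,y+s])\le C\,\frac{ns}{\omega}\,e^{-|y|/\omega}\qquad\text{for all }y.$$

**Proof:** For $t>0$,

$$G_{t^2}V(y)-V(y)=\int t\,\psi(|z-y|/t)\,V''(dz)\ge\psi(1)\,t\,V''([y,y+t]). \tag{2.3.4}$$

*Case I: $\omega\le2s$.* Take $t=s$. By Lemma 2.2.2 i), the left side is at most $n(G_{2\omega^2}y^+-y^+)\le Cn\omega e^{-|y|/\omega}$. This suffices for both choices of $V$.

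*Case II: $\omega>2s$.* First let $V=U$. Exchanging the sources reflects $U''$, so we may assume $\omega_1\ge\omega_2$. Then

$$4a_0^2<\omega^2\le2a_0^2\min(n,\kappa+1).$$

With $M=na_0^2/\omega$, it follows that $\kappa>1$, $\omega\le2M$ and $n\omega/\kappa\le4M$. Inequalities 2.3.3 and 2.3.1 now show that both $w(x)-x^+$ and $x^--\Delta^-(x)$ are at most $CMe^{-|x|/\omega}$. Since $a_0\le\omega$,

$$P_0U-U=P_0w-x-\Delta^-\le x^--\Delta^-+CMe^{-|x|/\omega}\le CMe^{-|x|/\omega}.$$

Apply 2.3.4 with $t=a_0$, and cover $[y,y+s]$ by at most $2s/a_0$ intervals of length $a_0$.

The lemma is now proved for $U$ in every problem. The problem starting at $(1,0)$ has parameters $s'\le s$ and $\omega'$, where $\omega^2/2\le\omega^2-2s^2\le\omega'^2\le\omega^2$. Apply the result to that problem and cover once more. Q.E.D.

### 2.4. Bound on the Slope

Let $n\ge2$, scale so that $a_0=1$, and fix $x<r$. From $x$, the Bayes strategy begins with a run of observations on Y. Define

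$$\sigma=\min\{l:x+T_l>r_{0,l}\}\wedge(n-1),\qquad \mathcal Y=\{x+T_l\le r_{0,l}\text{ for all }l<n\},$$

and put $p=\Pr(\mathcal Y)$. Keeping this stopping time fixed, define for $k=0,1$

$$F_k(y)=E\sum_{l<\sigma}\Delta^+_{k,l}(y+T_l)=U_{k,0}(y)-EU_{k,\sigma}(y+T_\sigma). \tag{2.4.1}$$

The second equality follows by telescoping 2.2.3. Both functions are nonnegative and nondecreasing, and $F_0(y)=0$ for $y\le x$. Put $c=GF_1(x)$ and $K=ns/\omega$.

**Lemma 2.4.1:**

i) For $y\ge x$, $\ GF_1(y)-F_0(y)=E[(y+T_{n-1})^-;\mathcal Y]-\Delta^-(y)$.

ii) $c\le px^--\Delta^-(x)+\omega_2\le5\omega\sqrt\Lambda$.

iii) $F_1(x+z)\le C(c+K)(1+z^2)$ for all $z$.

iv) For every $R\ge0$,

$$\Delta'(x)=p+(GF_1)'(x)\le1+Rc+C(c+K)e^{-R^2/4}.$$

**Proof:** Write 2.2.4 as

$$G\Delta^+_{1,l}-\Delta^+_{0,l}=Q_l\Delta^-_{0,l+1}-\Delta^-_{0,l}.$$

Evaluate at $y+T_l$, sum over $l<\sigma$ and take expectations. The right side telescopes to $E\Delta^-_{0,\sigma}(y+T_\sigma)-\Delta^-(y)$. For $y\ge x$, the variable under this expectation vanishes off $\mathcal Y$ and equals $(y+T_{n-1})^-$ on $\mathcal Y$. This proves i). Setting $y=x$ and using Corollary 2.3.2 proves ii).

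By 2.4.1, $F_1$ is $U_{1,0}$ minus a convex function. Lemma 2.3.4 therefore gives

$$F_1(y+1)-2F_1(y)+F_1(y-1)\le CK.$$

Monotonicity gives $0\le F_1(x-1)\le F_1(x)\le2c$. Summing the second differences proves iii) at positive integers, and monotonicity extends it to all $z$.

Almost surely, $x+T_l<r_{0,l}$ for every $l<\sigma$. Hence $F_0$ has right derivative zero at $x$, by dominated convergence. Differentiating i) from the right gives the equality in iv). Finally, $(GF_1)'(x)=E[ZF_1(x+Z)]$. The event $Z\le R$ contributes at most $Rc$, and iii) bounds the rest. Q.E.D.

To reach points $x\ge r$, differentiate 2.2.4. For every $x$,

$$\Delta'(x)\le(P_0\Delta^+_{1,0})'(x)+\sup_{y<r_{0,1}}\Delta'_{0,1}(y). \tag{2.4.2}$$

**Theorem 2.4.2:** In every model i)–iv), and for every $\delta$,

$$0\le EN_x-EN_y\le C\,\frac\omega s\,\log\frac{6ns^2}{\omega^2}.$$

Consequently $L_n\le C\sqrt n$. For fixed $I_1,I_2,J_1,J_2$, the influence is $O(\log n)$ uniformly in $\delta$.

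**Proof:** The case $n=1$ is trivial. By symmetry and scaling, assume $a_0=s=1$. For $x<r$, take $R=2\sqrt\Lambda$ in Lemma 2.4.1. Since $Ke^{-\Lambda}=\omega/6$ and $\omega\ge1$, we get $\Delta'(x)\le C\omega\Lambda$.

This estimate also applies to the problem starting at $(0,1)$, which still has $a_0=s=1$. The function $t\log(6n/t^2)$ is within a factor of two of a nondecreasing function on $(0,\sqrt{2n}]$. Thus the supremum in 2.4.2 is at most $C\omega\Lambda$. The first term in 2.4.2 is at most $1+4\omega\sqrt\Lambda$, by Corollary 2.3.2.

The two consequences follow from

$$1\le\omega^2/s^2\le2\min\{n,\ 1+\max_iI_i/J_i\}.$$

Q.E.D.

### 2.5. The Case of One Known Source

Let $W_t$ be a standard Wiener process, and let $\tau=\min\{m\ge1:W_m\le0\}$, where $m$ runs over the integers. We use two published results.

i) The first ladder height satisfies $E|W_\tau|=1/\sqrt2$ (Spitzer, 1960).

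ii) Let $v(y)=\sup_{\zeta\le1}E\int_0^\zeta(y+W_t)\,dt$, the supremum being over stopping times. Then $v(y)=0$ exactly when $y\le-\alpha$, where $\alpha$ is given by 1.1 (Miroshnichenko, 1975).

The following lemma supplies the constant in both the lower and the upper bound.

**Lemma 2.5.1:** Let $f$ be nondecreasing, zero on $(-\infty,0]$, and $O(1+z^2)$. Suppose that on $[0,\infty)$ the function $g=Gf-f$ is nondecreasing and at most $\gamma$. Then

$$(Gf)'(0)\le\sqrt2\,\gamma.$$

Equality holds if $f$ is convex and $g=\gamma$ on $[0,\infty)$.

**Proof:** On $[0,\infty)$, the nondecreasing functions $f$ and $g$ have a smooth sum, so both are locally Lipschitz. Hence $q=f'$ satisfies $0\le q\le Gq=(Gf)'$ almost everywhere. It has polynomial growth and vanishes on the negative axis. Iteration gives

$$(Gf)'(0)=Eq(W_1)\le E[q(W_m);\tau>m]. \tag{2.5.1}$$

Let $\bar q=\int_0^1G_tq\,dt$. The heat equation gives $\bar q'=2g$. Since $g\ge0$ on the negative axis, $\bar q(z)\le\bar q(0)+2\gamma z^+$ for all $z$.

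For an integer $j\ge1$ and $0\le t\le1$, the $N(0,j)$ density is at most $(1+1/j)^{1/2}$ times the $N(0,j+t)$ density. Therefore

$$q\le G_jq\le(1+1/j)^{1/2}G_j\bar q\le(1+1/j)^{1/2}(2\gamma z^++C_j),$$

where $C_j$ does not depend on $z$. As $m\to\infty$, $\Pr(\tau>m)\to0$, and optional stopping gives

$$E[W_m;\tau>m]=E[-W_\tau;\tau\le m]\to1/\sqrt2.$$

Substitute in 2.5.1, and let first $m$ and then $j$ tend to infinity.

Under the additional assumptions, 2.5.1 is an equality and $\bar q(z)=\bar q(0)+2\gamma z$ for $z\ge0$. Also $q$ is nondecreasing, so $\bar q((1-\epsilon)z)\le q(z)+o(1)$ as $z\to\infty$. Hence $\liminf q(z)/z\ge2\gamma$, and the same passage to the limit gives the reverse inequality. Q.E.D.

Now take $J_1=J_2=1$ and $I_2=I_1^2$. Let $I_1\to\infty$ with $n$ fixed, and rescale so that $a_0=1$. Then $a_k\to1$, $b_l\to0$ and $\omega^2\to n$. By induction, $U_{k,l}$ converges uniformly to $u_{n-k-l}$, where $u_0=0$ and

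$$u_m=\max(x+Gu_{m-1},u_{m-1})=(x+Gu_{m-1})^+ .$$

We call this the *limiting problem*. The function $u_m$ is the value of optimally stopping $\sum_{k<\zeta}(x+W_k)$ with integer $\zeta\le m$. Let $\rho_m$ be the root of $x+Gu_{m-1}(x)$.

For integer stopping times, the sum has the same expectation as $\int_0^\zeta(x+W_t)\,dt$. Rounding an arbitrary stopping time upward changes the expected integral by $O(|x|+\sqrt m)$. Hence

$$m^{3/2}v(x/\sqrt m)-O(|x|+\sqrt m)\le u_m(x)\le m^{3/2}v(x/\sqrt m),$$

and so

$$\rho_m\ge-\alpha\sqrt m,\qquad \rho_m/\sqrt m\to-\alpha. \tag{2.5.2}$$

The first step in the proof of Lemma 2.3.3, and the limit of Lemma 2.3.4, give respectively

$$0\le u_m(x)-u_{m-1}(x)\le x^++u_m'(x)^{1/2},\qquad u_m''([y,y+1])\le C\sqrt m. \tag{2.5.3}$$

**Theorem 2.5.2:** $\liminf L_n/\sqrt n\ge\sqrt2\,\alpha$, even if only models with $J_1=J_2=1$ are allowed.

**Proof:** The convex functions $f_n(z)=u_n(\rho_n+z)/\sqrt n$ vanish for $z\le0$. By 2.5.3, they are at most $C(1+z^2)$, and

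$$u_n(\rho_n+z)-u_{n-1}(\rho_n+z)=o(\sqrt n)$$

for each $z$. For $z\ge0$,

$$Gu_{n-1}(\rho_n+z)-u_n(\rho_n+z)=-\rho_n-z.$$

Every subsequence of $(f_n)$ has a further subsequence converging pointwise to a convex function $f$. By dominated convergence, $Gf-f=\alpha$ on $[0,\infty)$. Lemma 2.5.1 therefore yields

$$(Gu_{n-1})'(\rho_n)/\sqrt n\to\sqrt2\,\alpha.$$

In the limiting problem, $\Delta=x+Gu_{n-1}-u_{n-1}$, and $u_{n-1}$ vanishes on $(-\infty,\rho_n]$. The left derivative of this $\Delta$ at $\rho_n$ is thus $(\sqrt2\,\alpha+o(1))\sqrt n$. Being a pointwise limit of functions with Lipschitz constant at most $L_n$, it also has Lipschitz constant at most $L_n$. Q.E.D.

### 2.6. The Best Constant

The first lemma controls the first term in 2.4.2. It rests on the fact that the two forced strategies cannot both have a substantial chance of never switching.

**Lemma 2.6.1:** If $s=1$ and $\omega_1\ge\epsilon\sqrt n$, then for all large $n$,

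$$\sup_x(P_0\Delta^+_{1,0})'(x)\le C\epsilon^{-1}n^{7/16}.$$

**Proof:** For $k\le n/2$, put $A_k=P_k\Delta^+_{k+1,0}$ and $B_k=Q_0\Delta^-_{k,1}$. Start at site $(k,0)$ with difference $x$. Let $\mathcal E_x$ be the event that forcing X leads to sampling X throughout, and define $\mathcal E_y$ likewise. These events depend on different walks, so they are independent. Lemma 2.2.1 and Theorem 2.4.2 give

$$(n-k)\Pr(\mathcal E_x)\Pr(\mathcal E_y)\le\Delta'_{k,0}(x)\le C\sqrt n.$$

Iterate 2.2.4, discarding the term of opposite sign at each stage. This gives

$$A_k(x)\le E[(x+\xi)^+;\mathcal E_x],\qquad B_k(x)\le E[(x+\xi')^-;\mathcal E_y],$$

where $\xi$ and $\xi'$ are centered normal variables with variances at most $n$. The product $\|(y+Z)^+\|_2\,\|(y+Z)^-\|_2$ is bounded in $y$. Thus the Cauchy–Schwarz inequality gives $A_kB_k\le Cn^{3/4}$, and

$$M_k:=\min(A_k,B_k)\le Cn^{3/8}.$$

Since $\Delta^+_{k,0}=A_k-M_k$, for $j\le n/2$ we have

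$$A_0=P_0\cdots P_j\Delta^+_{j+1,0}-\sum_{k=1}^jP_0\cdots P_{k-1}M_k.$$

The steps decrease, so $P_0\cdots P_{k-1}$ is a normal convolution with variance at least $\epsilon^2k$. Differentiating and using Corollary 2.3.2,

$$A_0'\le1+C\epsilon^{-1}\bigl(\sqrt{n/j}+n^{3/8}\sqrt j\bigr).$$

Take $j=\lceil n^{1/8}\rceil$. Q.E.D.

The second lemma controls the other term in 2.4.2 when Y is nearly known. We do not assume that the thresholds $r_{k,l}$ agree with those of the limiting problem to within one step.

**Lemma 2.6.2:** Consider a sequence of problems with $n\to\infty$ such that

$$a_0=1,\qquad b_0=O(1),\qquad \liminf\omega_1/\sqrt n>0,\qquad \omega_2=o(\sqrt n).$$

For any points $x=x_n<r$, we have $\limsup\Delta'(x)/\sqrt n\le\sqrt2\,\alpha$.

**Proof:** Pass to a subsequence along which $\Delta'(x)/\sqrt n\to\beta$. We may assume $\beta>0$. Use the notation of section 2.4. The hypotheses give $c+K=O(\sqrt n)$ and, by 2.2.1, $1/\kappa=O(1/n)$. Lemma 2.4.1 iv), with $R$ large and fixed, shows that $c\ge c_0\sqrt n$ eventually, for some $c_0>0$.

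*Step 1: location of $x$.* By Lemma 2.4.1 ii), eventually

$$d=x^--\Delta^-(x)\ge c_0\sqrt n/2.$$

In particular, $x\le-c_0\sqrt n/2$.

Deleting the walk $T$ from the gain changes it by at most $n\omega_2$, and observing that independent walk then amounts only to randomization. Together with Lemma 2.2.2 ii) and 2.5.2, this gives

$$U_{1,0}(y)\le u_n(y)+n\omega_2\le n(y+\alpha\sqrt n)^++n\omega_2.$$

Suppose that $x\le-(\alpha+2\epsilon)\sqrt n$ for a fixed $\epsilon\in(0,c_0/2)$. Lemma 2.3.1 with $h=\epsilon\sqrt n$ then gives $\epsilon^3n^{3/2}\le n(1+\omega_2)$, which fails for large $n$. Hence

$$|x|\le(\alpha+o(1))\sqrt n. \tag{2.6.1}$$

Since $c\le p|x|+\omega_2$, the probability $p$ is bounded away from zero.

*Step 2: $F_0(x+z)-F_1(x+z)=o(\sqrt n)$ for each fixed $z$.* Fix $\epsilon\in(0,c_0/2)$. Below, $C_1$ denotes constants that depend on the sequence but not on $\epsilon$ or $n$.

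By Kolmogorov's inequality, the event

$$\mathcal H=\{\max_{l<n}|T_l|\le\epsilon\sqrt n\}$$

has probability tending to one. It therefore eventually meets $\mathcal Y$. As the thresholds are deterministic, this implies

$$r_{0,l}\ge x-\epsilon\sqrt n\qquad\text{for every }l<n.$$

Starting from $x_-=x-2\epsilon\sqrt n$, the Bayes strategy consequently never samples X on $\mathcal H$. Thus $U'(x_-)=o(n)$, and Lemma 2.2.2 iii) gives $U(x_-)=o(n^{3/2})$. Integrating Lemma 2.3.4 twice,

$$U(x+2\epsilon\sqrt n)\le(C_1\epsilon^2+o(1))n^{3/2}.$$

Every $U_{k,l}$ is convex and lies between $0$ and $U$. Hence, uniformly over sites,

$$U'_{k,l}(y)\le(C_1\epsilon+o(1))n\qquad\text{for }y\le x+\epsilon\sqrt n.$$

Apply 2.3.2 at site $(0,l)$ to $w_l=U_{0,l}-U_{1,l}$. Uniformly in $l$, it gives $0\le w_l(y)\le y^++C_1\sqrt n$ for all $y$, and

$$w_l(y)\le(C_1\sqrt\epsilon+o(1))\sqrt n\qquad\text{for }|y-x|\le\epsilon\sqrt n/2.$$

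By 2.4.1,

$$F_0(y)-F_1(y)=w_0(y)-Ew_\sigma(y+T_\sigma).$$

Since $ET_\sigma^2\le\omega_2^2=o(n)$ and $\epsilon$ is arbitrary, the claim follows.

*Step 3: passage to the limit.* The functions $F_1(x+z)/\sqrt n$ are nondecreasing and, by Lemma 2.4.1 iii), at most $C_1(1+z^2)$. By Helly's theorem, a subsequence converges at every $z$ to a function $f$. By Step 2, $F_0(x+z)/\sqrt n$ has the same limit. Hence $f=0$ on $(-\infty,0]$.

For $z\ge0$, Lemma 2.4.1 i) and dominated convergence give

$$Gf(z)-f(z)=\lim\frac{p|x|-\Delta^-(x+z)}{\sqrt n}.$$

This is nondecreasing in $z$, and is at most $\alpha$ by 2.6.1. Lemma 2.4.1 iv) and dominated convergence give $\beta=(Gf)'(0)$. Lemma 2.5.1 now yields $\beta\le\sqrt2\,\alpha$. Q.E.D.

**Theorem 2.6.3:** Let $L_n$ be the supremum of $EN_x-EN_y$ over all models i)–iv) with $n$ trials. Then

$$\lim_{n\to\infty}L_n/\sqrt n=\sqrt2\,\alpha=0.9034\ldots.$$

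**Proof:** By Theorem 2.5.2, only the upper bound remains. Take any sequence of problems with $n\to\infty$, scaled so that $s=1$. Pass to a subsequence on which $\omega_i/\sqrt n\to\eta_i$. By symmetry, assume $\eta_1\ge\eta_2$.

*Case I: $\eta_1=0$.* Theorem 2.4.2 gives $\sup\Delta'=o(\sqrt n)$.

*Case II: $\eta_2>0$.* Lemma 2.6.1 and its mirror image bound the derivatives of both terms in 2.2.4. Thus $\sup\Delta'=O(n^{7/16})$.

*Case III: $\eta_1>0=\eta_2$.* The first term in 2.4.2 is $o(\sqrt n)$, by Lemma 2.6.1. Since $a_0\ge\omega_1/\sqrt n$ is bounded away from zero, the problems starting at $(0,1)$ satisfy the hypotheses of Lemma 2.6.2 after rescaling. The second term is therefore at most $(\sqrt2\,\alpha+o(1))\sqrt n$. Q.E.D.

The proof also shows that influence of order $\sqrt n$ requires $\min(\omega_1,\omega_2)/\max(\omega_1,\omega_2)\to0$. One posterior mean must be nearly motionless in comparison with the other.

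## 3. SEVERAL FORCED OBSERVATIONS

### 3.1. Background

We now allow an outsider to overrule the experimenter several times, choosing the occasions from the observations so far. Say that a strategy has *at most $j$ interventions* if it almost surely disagrees with the current Bayes action on at most $j$ trials. Write $E_*$ for expectation under the Bayes strategy.

Adding the separate influences would bound the change in $EN$ by a multiple of $j\sqrt n$. Section 3.2 shows that the correct order is $\sqrt{jn}$. Section 3.3 shows that these bounds depend on the normal prior.

### 3.2. Bound on the Change in Allocation

**Theorem 3.2.1:** Let $1\le j\le n$.

i) In every model i)–iv), every strategy $\pi$ with at most $j$ interventions satisfies

$$|E_\pi N-E_*N|\le C\sqrt{jn}.$$

ii) There is a model in which forcing the first $j$ observations on X, and using the Bayes strategy thereafter, raises $EN$ by at least $\sqrt{jn}/C$.

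**Proof of i:** Assume $n\ge2$ and, by symmetry, $a_0=s$. The argument below is unaffected by how ties are broken. Put $x=\delta$.

Telescoping 2.2.3 shows that the gain of $\pi$ falls short of $U(x)$ by the expected sum of $|\Delta_{k,l}(\delta_t)|$ over its interventions. By Lemma 2.2.2 iv) and Doob's inequality, this shortfall is at most

$$\ell=j(|x|+3\omega).$$

Regard $\pi$ as a rule based on the increments of the walks, and use it from another starting point. This gives

$$U(x+h)\ge U(x)-\ell+hE_\pi N\qquad\text{for every real }h.$$

Convexity then implies, for $h>0$,

$$|E_\pi N-E_*N|\le\ell/h+U'(x+h)-U'(x-h). \tag{3.2.1}$$

Write $U=x+P_0U_{1,0}+\Delta^-$. The derivative of $\Delta^-$ lies in $[-L_n,0]$. Convolving the bound of Lemma 2.3.4 with the $N(0,s^2)$ density gives

$$(P_0U_{1,0})''(y)\le C(n/\omega)e^{-|y|/\omega}.$$

Take $h=\frac12(|x|+\omega)\sqrt{j/n}$. Then $|y|\ge(|x|-\omega)/2$ on $[x-h,x+h]$, and the right side of 3.2.1 is at most

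$$6\sqrt{jn}+L_n+C\sqrt{jn}\,(1+|x|/\omega)e^{-|x|/2\omega}\le C\sqrt{jn}.$$

**Proof of ii:** The increase in $EN$ is the derivative of

$$jx+P_0\cdots P_{j-1}U_{j,0}-U.$$

Slopes of chords are preserved in the limit, so it is enough to find a large positive slope in the limiting problem of section 2.5. There, for $x<\rho_n$, the slope is $j+G_ju'_{n-j}(x)$. The term $j$ suffices if $j>n/50$ or if $n$ is bounded.

Otherwise, by 2.5.2, we may assume $|\rho_n|\ge0.6\sqrt n$. Put $y=\rho_n+4\sqrt j$, which is negative. Lemma 2.3.1 holds in the limiting problem with the same proof. At $x=\rho_n$, with $d=|\rho_n|$ and $h=2\sqrt j$, it gives $Gu_{n-1}(y)\ge4j|\rho_n|$. Hence

$$u_n(y)\ge3j|\rho_n|\ge1.8\,j\sqrt n.$$

By 2.5.3, $u_{n-j}(y)\ge0.8\,j\sqrt n$. Since $u_{n-j}(\rho_n)=0$, convexity gives $u'_{n-j}(y)\ge0.2\sqrt{jn}$. At $x=\rho_n-\sqrt j$, the slope is therefore at least $0.2\,\Phi(-5)\sqrt{jn}$. Q.E.D.

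Thus, uniformly over normal models, shifting a fixed fraction of the expected allocation requires permission to intervene on a fixed fraction of the trials.

### 3.3. A Prior That Is Not Normal

Let the observations have unit variance, and let $\theta_2=0$ be known. Suppose that $\theta_1=-1$ with probability $1-\eta$, and $\theta_1=(n+1)/\eta$ with probability $\eta$.

Conditional on ever sampling X, the gain of any strategy is at most $n-(n+1)<0$. The Bayes strategy therefore never samples X, and $N_y=0$.

Now force the first observation on X. The continuation that stays with X exactly when that observation is below $(n+1)/(2\eta)$ has expected regret tending to zero as $\eta\to0$. The Bayes continuation has no larger regret, and each later trial on Y costs one unit when $\theta_1=-1$. Hence $EN_x\to n$.

For this prior a single forced observation moves almost the entire allocation. For normal priors it moves at most $(0.9034\ldots+o(1))\sqrt n$ observations in expectation.

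## 4. BIBLIOGRAPHY

Berry, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* 43, 871–897.

Bradt, R. N., Johnson, S. M. and Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* 27, 1060–1074.

Caffarelli, L. A. (1998). The obstacle problem revisited. *J. Fourier Anal. Appl.* 4, 383–402.

Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.

Chernoff, H. (1965). Sequential tests for the mean of a normal distribution IV (discrete case). *Ann. Math. Statist.* 36, 55–68.

Chernoff, H. and Petkau, A. J. (1976). An optimal stopping problem for sums of dichotomous random variables. *Ann. Probab.* 4, 875–889.

Fahrenholtz, S. K. (1982). *Normal Bayesian two-armed bandits.* Ph.D. dissertation, Iowa State University.

Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* 33, 847–856.

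Hogan, M. L. (1986). Comments on a problem of Chernoff and Petkau. *Ann. Probab.* 14, 1058–1063.

Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Conference on Learning Theory*; arXiv:1511.06014.

Miroshnichenko, T. P. (1975). The optimal stopping of an integral with respect to the Wiener process. *Teor. Veroyatnost. i Primenen.* 20, 397–401.

Spitzer, F. (1960). A Tauberian theorem and its probability interpretation. *Trans. Amer. Math. Soc.* 94, 150–169.

Yao, Y.-C. (2006). Some results on the Gittins index for a normal reward process. *IMS Lecture Notes–Monograph Series* 52, 284–294.

Yu, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
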